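# Exact recovery with sampled matrices of Slepian prolate functions: a proof by counting dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gosse proved that sparse combinations of the first $N$ Prolate Spheroidal Wave Functions are recovered with high probability by $\ell^1$ minimization from $m$ preconditioned Chebyshev samples, under lower bounds on $m$ and on the first $N$ eigenvalues. We give a short proof which uses neither $L^\infty$ estimates nor the Restricted Isometry Property. By Taylor's formula, the two hypotheses force $m\ge N$. The sensing matrix is then almost surely injective, so that every vector is recovered. The companion theorem for uniform samples follows in the same way. In a separate complement, which relies on standard compressed sensing theorems, we remove the eigenvalue hypothesis for Chebyshev samples and lower the dependence of the sampling condition on the Slepian parameter from quadratic to linear.

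*Key words:* Slepian functions, compressed sensing, preconditioning, exact recovery.
*MSC:* 94A12; 94A20; 33E10

## 1 Introduction

Compressed sensing (CS) aims at identifying a vector with few significant entries from a limited number of linear measurements. When these are random point values of an orthonormal expansion, proofs usually have three stages. The basis functions are bounded uniformly, a chaining argument converts this bound into the Restricted Isometry Property (RIP) [8], and the RIP is shown to guarantee the success of $\ell^1$ minimization [5]. Rauhut and Ward [9] brought Legendre polynomials into this scheme by means of a diagonal preconditioner.

Gosse [6] did the same for the Prolate Spheroidal Wave Functions (PSWF). His main result, Theorem 9 of [6], concerns preconditioned Chebyshev samples, and his Theorem 7 is its counterpart for uniform samples. Besides the last two stages above, the proof of Theorem 9 needs a weighted inequality for Legendre polynomials and the decay estimate of [12] for the Legendre coefficients of PSWF. Later work on Slepian functions of the rotation group [11] also goes through uniform bounds and the RIP.

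We show here that both theorems can be proved without any of these tools. Each assumes that the first $N$ eigenvalues are not too small, which limits $N$. Each also asks for a number $m$ of samples which turns out to reach that limit. The $\ell^1$ program then has only one feasible point. With the original hypotheses and constants, we obtain recovery of all vectors, sparse or not, with probability one. It also follows that neither theorem, as stated, applies to an underdetermined system.

In §2 we recall the definition of PSWF. In §3 we prove an injectivity lemma and treat uniform samples. The main theorem is in §4, and **its whole proof consists of Lemma 1, Lemma 3 and the lines following Theorem 4**. The independent §4.3 is meant for readers who want the RIP itself or stability under noise. There, a short argument replaces the amplitude estimate of [6] by a smaller one which holds for every index.

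The ingredients are classical. Bounding prolate eigenvalues by testing on functions orthogonal to polynomials is the method of Bonami, Jaming and Karoui [1, Theorem 3.1], who obtain a sharper estimate through Bessel functions. Almost sure uniqueness for $m=N$ is folklore, and is mentioned for spherical harmonics in [3, §1.3]. Rauhut and Ward [9, §5] point out that their own sampling condition would exceed the dimension if the preconditioner were omitted. To our knowledge, it has not been observed that this happens in both theorems of [6].

## 2 The finite Fourier transform and Prolate spheroidal wave functions

Fix the Slepian parameter $c=2\pi\omega>0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(-1,1)$, and set
$$\mathcal Ff(t)=\int_{-1}^1 e^{ictu}f(u)\,du .$$
The PSWF [10] form a real orthonormal basis $(\varphi_k)_{k\ge0}$ of $L^2(-1,1)$ such that
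$$\mathcal F\varphi_k=\mu_k\varphi_k,\qquad \mu_k\ne0,\qquad \lambda_k=\frac{c}{2\pi}|\mu_k|^2. \tag{1}$$
Here the $\lambda_k$ are the concentration eigenvalues, in decreasing order. Since $\mu_k$ need not be real, the lower bound imposed on it in [6] is understood as a bound on $|\mu_k|$.

By (1), each $\varphi_k$ extends to an entire function. A non-trivial finite linear combination of PSWF therefore has finitely many zeros in $[-1,1]$. No other property is used before §4.3.

## 3 Injectivity of the sensing matrices and $\ell^1$-recovery

### 3.1 Preliminaries on sensing matrices and constants

Given $t_1,\dots,t_m\in[-1,1]$, the plain and preconditioned $m\times N$ sensing matrices are
$$\Phi_{i,k}=\varphi_k(t_i),\qquad \Psi_{i,k}=p(t_i)\varphi_k(t_i),\qquad p(t)=\sqrt\pi\,(1-t^2)^{1/4},$$
where $0\le k<N$. For $A=\Phi$ or $A=\Psi$, a vector $x\in\mathbb R^N$ is decoded by choosing
$$x^*\in\arg\min\{\|z\|_{\ell^1}:\ Az=Ax\}. \tag{2}$$
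A vector is $s$-sparse if it has at most $s$ non-zero entries, and $\sigma_s(x)_{\ell^1}$ is the $\ell^1$ distance from $x$ to such vectors. The conclusion of Theorems 7 and 9 of [6] is that, with probability at least $1-N^{-\gamma(\log s)^2\log m}$,
$$\|x-x^*\|_{\ell^2}\le C_1\frac{\sigma_{s/2}(x)_{\ell^1}}{\sqrt{s/2}}\qquad\text{for all }x\in\mathbb R^N. \tag{3}$$
In particular, $\frac s2$-sparse vectors are recovered exactly. The announced probability is zero if $m=1$ or $s=1$, so **$m$ and $s$ are integers $\ge2$ throughout**.

The universal constants $C,\gamma$ of [6] come from the following theorem. We state it to identify them, and apply it only in §4.3. As usual, $\delta_s(A)$ is the least $\delta$ such that $\big|\|Ax\|_{\ell^2}^2-\|x\|_{\ell^2}^2\big|\le\delta\|x\|_{\ell^2}^2$ for all $s$-sparse $x$.

**Theorem 1** (see [8] and [9, §4]). *There are $C,\gamma>0$ with the following property. Let $g_0,\dots,g_{N-1}$ be orthonormal for a probability measure $\nu$ and bounded in modulus by $K$. Let $A_{i,k}=g_k(t_i)$, with $t_1,\dots,t_m$ independent of law $\nu$. If $2\le s\le N$, $0<\delta\le\frac12$ and*
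$$\frac m{\log m}\ge C\,\frac{K^2}{\delta^2}\,s(\log s)^2\log N, \tag{4}$$
*then $\delta_s(A/\sqrt m)\le\delta$ with probability at least $1-N^{-\gamma(\log s)^2\log m}$.*

**Remark 1.** We shall prove Gosse's theorems for every $C\ge0.45$ and every $\gamma>0$. This covers all constants for which Theorem 1 is true. Indeed, take $g_0=1$ and $g_1=\operatorname{sign}t$ with the uniform probability on $[-1,1]$, and let $N=s=2$, $m=3$, $K=1$. The off-diagonal entry of $A^TA/3$ is an average of three signs, so $\delta_2(A/\sqrt3)\ge\frac13$ almost surely. Hence (4) must fail for $\delta=0.332$, which gives
$$C>\frac{3\,(0.332)^2}{2(\log2)^3\log3}>0.45 .$$

### 3.2 Almost sure injectivity and exact recovery from uniform samples

**Lemma 1.** *Let $t_1,\dots,t_m$ be drawn independently from a probability measure on $[-1,1]$ without atoms, and suppose that*
$$\frac m{\log m}\ge N\,s(\log s)^2\log N. \tag{5}$$
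*Then $m\ge N$, and almost surely both $\Phi$ and $\Psi$ are injective.*

**Proof:** If $N\le2$, then $m\ge N$ by our convention. If $N\ge3$, then
$$m+1>\frac m{\log m}\ge 2(\log2)^2(\log3)\,N>N,$$
so again $m\ge N$.

Let $V_j$ be the space of functions in $\operatorname{span}(\varphi_0,\dots,\varphi_{N-1})$ which vanish at $t_1,\dots,t_j$, so that $\dim V_0=N$. Condition on $t_1,\dots,t_j$, with $j<N$. If $V_j\ne\{0\}$, its elements have finitely many common zeros in $[-1,1]$. The point $t_{j+1}$ almost surely avoids them, and then $\dim V_{j+1}<\dim V_j$. Thus $V_N=\{0\}$ almost surely, and $\Phi$ is injective. So is $\Psi$, because almost surely no $p(t_i)$ vanishes. □

It remains to compare $N$ with the coefficient of $s(\log s)^2\log N$ in each sampling condition. For uniform samples, the classical trace bound is enough.

**Lemma 2.** *If $\lambda_k\ge\alpha>0$ for all $k<N$, then $N\le4\omega/\alpha$.*

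**Proof:** By (1), Bessel's inequality for $u\mapsto e^{ictu}$ reads $\sum_k|\mu_k|^2\varphi_k(t)^2\le2$. Integration over $t\in[-1,1]$ gives $\sum_k|\mu_k|^2\le4$. Hence $N\alpha\le\sum_k\lambda_k\le2c/\pi=4\omega$. □

**Theorem 2** (Theorem 7 of [6], strengthened). *Let $C\ge0.45$ and $0<\alpha<1$, and let $t_1,\dots,t_m$ be independent and uniform on $[-1,1]$. Assume that*
$$\frac m{\log m}\ge9.35\,C\,\frac\omega\alpha\,s(\log s)^2\log N,\qquad \lambda_k\ge\alpha\quad(0\le k<N).$$
*Then $m\ge N$ and, with probability one, program (2) with $A=\Phi$ returns $x^*=x$ for every $x\in\mathbb R^N$. In particular, (3) holds.*

**Proof:** Since $9.35\,C>4$, Lemma 2 gives (5). By Lemma 1, $m\ge N$ and $\Phi$ is almost surely injective, in which case $x$ is the only feasible point of (2). □

Taking for $x$ the coefficients of a function in $\operatorname{span}(\varphi_0,\dots,\varphi_{N-1})$ gives Corollary 1 of [6] as well.

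## 4 Preconditioning and Chebyshev distributed random samples

### 4.1 Counting the admissible PSWF with Taylor's formula

The eigenvalue threshold is now exponentially small in $c$. Nevertheless, the number of admissible indices still grows at most linearly.

**Lemma 3.** *If $|\mu_k|\ge2^{-2\lfloor ec\rfloor}$ for all $k<N$, then $N\le2\lfloor ec\rfloor+2$.*

**Proof:** Put $n=2\lfloor ec\rfloor+2$, so that $n>2ec$, and suppose that $N>n$. Then $\operatorname{span}(\varphi_0,\dots,\varphi_{N-1})$ contains a function $f$ of norm $1$ which is orthogonal to $1,u,\dots,u^{n-1}$. By (1) and orthonormality,
$$\|\mathcal Ff\|\ge\min_{k<N}|\mu_k|\ge2^{2-n}.$$
For $t,u\in[-1,1]$, the function $u\mapsto e^{ictu}$ differs from its Taylor polynomial of degree $n-1$ at $0$ by at most $c^n/n!$. That polynomial integrates to zero against $f$, so
$$|\mathcal Ff(t)|\le\frac{c^n}{n!}\int_{-1}^1|f(u)|\,du\le\sqrt2\,\frac{c^n}{n!}.$$
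Using $n!\ge(n/e)^n$, we get $\|\mathcal Ff\|\le2(ec/n)^n<2^{1-n}$, a contradiction. □

### 4.2 Exact recovery property for the preconditioned matrix

The Chebyshev probability measure on $(-1,1)$ is $d\nu=dt/(\pi\sqrt{1-t^2})$. The integer $N$ below is denoted by $\tilde N$ in [6].

**Theorem 3** (Theorem 9 of [6]). *There are universal constants $C,\gamma,C_1>0$ with the following property. Let $t_1,\dots,t_m$ be independent of law $\nu$, and assume that*
$$\frac m{\log m}\ge C\left(\frac{2\lfloor ec\rfloor+3}{0.4626}\right)^2s(\log s)^2\log N,\qquad |\mu_k|\ge2^{-2\lfloor ec\rfloor}\quad(0\le k<N). \tag{6}$$
*Then, with probability at least $1-N^{-\gamma(\log s)^2\log m}$, program (2) with $A=\Psi$ recovers all $\frac s2$-sparse vectors and satisfies (3).*

We prove it in the following stronger form, in which the left side of (3) is zero.

**Theorem 4.** *Let $t_1,\dots,t_m$ be independent of law $\nu$, and assume (6) with any $C\ge0.45$. Then $m\ge N$ and, with probability one, program (2) with $A=\Psi$ returns $x^*=x$ for every $x\in\mathbb R^N$.*

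**Proof:** Since $C>0.4626^2$, the coefficient of $s(\log s)^2\log N$ in (6) exceeds $2\lfloor ec\rfloor+3$, and hence exceeds $N$ by Lemma 3. Thus (5) holds. By Lemma 1, $m\ge N$ and $\Psi$ is almost surely injective, in which case $x$ is the only feasible point of (2). □

**Remark 2.** The same proof works for any sampling law without atoms, with or without preconditioning. Experiments with $m<N$, such as the one with $m=61$ and $N=90$ in [6, §4.4.2], lie outside the hypotheses (6).

### 4.3 An amplitude estimate for all indices gives RIP and stable recovery

The proof of the main theorem is complete. The argument of [6] also produces the RIP along the way, and injectivity alone does not. We now obtain the RIP under weaker assumptions than (6).

Let $\mathcal L=-\frac d{dt}(1-t^2)\frac d{dt}$, and let $\bar P_j$ be the Legendre polynomials normalized by $\|\bar P_j\|=1$. We use the classical differential equations (see [10,12])
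$$\mathcal L\bar P_j=j(j+1)\bar P_j,\qquad(\mathcal L+c^2t^2)\varphi_k=\chi_k\varphi_k,\quad\chi_k\ge0, \tag{7}$$
and Bernstein's inequality in the sharp form of Antonov and Holševnikov (see [7]):
$$p(t)|\bar P_j(t)|\le\sqrt2\qquad(j\ge0,\ |t|\le1). \tag{8}$$
As in [6], we estimate the $\ell^1$ norm of the Legendre coefficients of $\varphi_k$. In place of their decay, we use (7) and a weighted Cauchy–Schwarz argument familiar from Carlson's inequality [4]. Much finer pointwise approximations are given in [2] for the range $\chi_k>c^2$.

**Lemma 4.** *For all $c>0$, $k\ge0$ and $|t|\le1$, one has $p(t)|\varphi_k(t)|\le2\sqrt{1+\pi c}$.*

**Proof:** Set $\beta_j=\langle\varphi_k,\bar P_j\rangle$, so that $\sum_j\beta_j^2=1$, and write $\chi_k=a(a+1)$ with $a\ge0$. The operator $\mathcal L$ is symmetric on $C^2[-1,1]$, so (7) gives
$$(j-a)(j+a+1)\,\beta_j=-c^2\langle t^2\varphi_k,\bar P_j\rangle .$$
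Since $j+a+1\ge|j-a|$ and $\|t^2\varphi_k\|\le1$, Bessel's inequality yields $\sum_j(j-a)^4\beta_j^2\le c^4$. By Cauchy–Schwarz, $\sum_j(j-a)^2\beta_j^2\le c^2$.

Now let $w(v)=1+(v-a)^2/c^2$. The function $1/w$ is unimodal, so its sum over the integers is at most its maximum plus its integral, that is, $1+\pi c$. Therefore
$$\Big(\sum_j|\beta_j|\Big)^2\le\Big(\sum_jw(j)\beta_j^2\Big)\Big(\sum_j\frac1{w(j)}\Big)\le2(1+\pi c).$$
By (8), the series $\sum_j\beta_j\,p\bar P_j$ converges uniformly and is bounded in modulus by $2\sqrt{1+\pi c}$. Its sum is its $L^2$ limit, the continuous function $p\varphi_k$. □

Besides Theorem 1, we need the usual passage from the RIP to recovery.

**Theorem 5** (see [5] and [9, Theorem 4.2]). *Let $r\ge1$ be an integer, and suppose that $\delta_{2r}(A)\le0.4626$ and $\|Ax-y\|_{\ell^2}\le\varepsilon$. Then any minimizer $x^*$ of $\|z\|_{\ell^1}$ subject to $\|Az-y\|_{\ell^2}\le\varepsilon$ satisfies*
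$$\|x-x^*\|_{\ell^2}\le D_1\frac{\sigma_r(x)_{\ell^1}}{\sqrt r}+D_2\,\varepsilon, \tag{9}$$
*where $D_1,D_2$ are universal.*

**Corollary 1.** *Let $C,\gamma$ be as in Theorem 1, let $2\le s\le N$, and let $t_1,\dots,t_m$ be independent with the Chebyshev law. Assume that*
$$\frac m{\log m}\ge C\,\frac{4(1+\pi c)}{0.4626^2}\,s(\log s)^2\log N. \tag{10}$$
*Then, with probability at least $1-N^{-\gamma(\log s)^2\log m}$, one has $\delta_s(\Psi/\sqrt m)\le0.4626$. On this event, Theorem 5 applies to $A=\Psi/\sqrt m$ with $r=\lfloor s/2\rfloor$.*

**Proof:** Since $p^2\,d\nu=dt$, the functions $p\varphi_k$ are orthonormal for $\nu$. Apply Theorem 1 with the bound $K=2\sqrt{1+\pi c}$ of Lemma 4, and note that $\delta_{2r}\le\delta_s$. □

**Remark 3.** Since $4\pi/e<5$, we have
$$4(1+\pi c)<9+5\lfloor ec\rfloor\le(2\lfloor ec\rfloor+3)^2\qquad\text{for every }c>0.$$
Thus (6) implies (10), and taking $\varepsilon=0$ gives a second proof of Theorem 3 with the same $C$ and $\gamma$. No condition on the eigenvalues is involved. For fixed $c$ and $s$, condition (10) allows $m\ll N$ when $N$ is large.

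## 5 Conclusion and outlook

Under their stated hypotheses, the two recovery theorems of [6] reduce to an eigenvalue count and the finiteness of the zeros of an analytic function on a compact interval. Lemma 4 gives a guarantee for underdetermined Chebyshev systems when $N$ exceeds $(1+c)s$ by sufficiently large logarithmic factors. We have not treated infinite expansions, which are the subject of Corollary 2 of [6]. Nor do our estimates give recovery with $m<N$ when $N$ is close to $2c/\pi$. Reaching that range through Theorem 1 would require a smaller amplitude bound than that of Lemma 4.
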